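\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\DR}{DR}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\loo}{\mathrm{LOO}}
\newcommand{\ham}{\mathrm{Ham}}

\begin{document}
\title{Optimal Rates for Distributional Adversarial Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sample complexity of learning under the distributional adversarial loss of Ahmadi, Bhandari, Blum, Dan and Jain, in which an adversary chooses one of $k$ perturbation distributions for each example. For a class of VC dimension $d$, the optimal number of clean examples is $\Theta((d+\log(1/\delta))/\eps)$ in the realizable case, and one draw from each distribution is enough. In the agnostic case it is $\Theta((d+\log(1/\delta))/\eps^2)$ if the classifier may randomize its predictions. Neither bound depends on $k$, which may be infinite when the distributions are known.

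We also determine the cost of derandomization. If the output must be a deterministic classifier, proper or not, the agnostic sample complexity becomes $\Theta((d\log(2k)+\log(1/\delta))/\eps^2)$. For unbounded $k$, deterministic classifiers cannot agnostically learn all VC classes, and their best approximation factor is exactly $2$. No such gap exists for perturbation sets made of points. For both kinds of classifier, our upper and lower bounds match up to constants at every level of the optimal loss.
\end{abstract}

\section{Introduction and Related Work}

Small changes to an input can make an accurate classifier fail \cite{Sze}. Randomized smoothing \cite{CRK} defends against such changes by adding noise before classifying, so that the attacker controls only the distribution of the point being classified. Ahmadi, Bhandari, Blum, Dan and Jain \cite{ABBDJ} model this by giving each example $x$ a family $\U(x)$ of distributions. The \emph{distributional adversarial loss} of a classifier $h$ is $\E_{(x,y)}\sup_{u\in\U(x)}\Pr_{z\sim u}[h(z)\ne y]$.

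Their main theorems concern a class $\HH$ of VC dimension $d$ and families of size at most $k$. The learner takes $n$ clean examples and $m=\Omega(\eps^{-2}\log(1/\eps))$ draws from each associated distribution, and minimizes the empirical loss. The realizable and agnostic bounds are, respectively,
\[
n=O\Big(\frac{d\log(mk/\eps)+\log(1/\delta)}{\eps}+\frac1{\eps^2}\Big)
\qquad\text{and}\qquad
n=O\Big(\frac{d\log(mk/\eps)+\log(1/\delta)}{\eps^2}\Big).
\]
Infinite families are handled by approximating them with finite ones, at a cost in accuracy.

When every distribution is a point mass, this is ordinary robust PAC learning, which has recently been settled. Montasser \cite{Mon} obtained the optimal realizable rate. Hanneke and Shaeiri \cite{HS} independently obtained it as well, together with the optimal agnostic rate. Their classifiers are deterministic, and their bounds do not depend on the perturbation sets. We ask whether the same is possible for families of distributions.

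\paragraph{Derandomization.} The answer depends on whether the classifier may toss coins at prediction time. For point masses this makes no difference: thresholding a score at a uniformly random level commutes with the supremum over perturbations. For general distributions it does not commute. We show that the resulting obstacle applies to every learner, and we measure its size.

\paragraph{Our Contributions.} Let $L^*$ be the best loss in $\HH$, and put $r_k=(d\log_2(2k)+\log(1/\delta))/n$. Up to universal constants, the minimax excess loss is
\[
\sqrt{L^*r_1}+r_1\quad\text{for randomized classifiers},\qquad
\min\big\{L^*,\sqrt{L^*r_k}\big\}+r_1\quad\text{for deterministic classifiers}.
\]
\begin{itemize}
\item In the realizable case, $n=O((d+\log(1/\delta))/\eps)$ and $m=1$ suffice. This removes the $1/\eps^2$ term, the logarithmic factor and the dependence on $k$ from the bound of \cite{ABBDJ}. [Theorem~\ref{thm:real}]
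\item In the agnostic case, randomized classifiers attain the rate of ordinary classification for arbitrary known families. For randomized smoothing, this removes the total variation term of \cite{ABBDJ}. If the distributions can only be sampled, $m=O(\eps^{-2}\log(2k))$ suffices, and this is necessary for large $k$. [Theorems~\ref{thm:agn} and~\ref{thm:m}]
\item For deterministic classifiers we give a new rounding procedure and a matching lower bound that holds for all learners, including improper ones. For unbounded $k$, the optimal approximation factor is $2$. In particular, the theorem of \cite{HS} is false for distributional adversarial loss. [Theorems~\ref{thm:det}, \ref{thm:lower} and~\ref{thm:two}]
\end{itemize}
Our learners are improper, which is unavoidable for bounds independent of $k$ \cite{MHS}. They are not computationally efficient. Appendix~\ref{app} contains the proofs.

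\paragraph{Further related work.} The closest work is \cite{HS}. From it we take binomial bagging, the comparison of retained and omitted examples through Rademacher averages, and the truncation of small vote fractions. Theorem~\ref{thm:agn} adapts that argument to fractional losses. Theorem~\ref{thm:real} with $m=1$ can also be deduced from \cite{Mon} or \cite{HS} using Lemma~\ref{lem:sample}. Lemma~\ref{lem:bag} is related to the second-moment bounds of \cite{AHLZ,Mon} and to the stability of bagging \cite{SBW}. The passage from leave-one-out bounds to high probability is due to \cite{ACSZ}, with agnostic versions in \cite{DKY,MQZ,HS}. We also use offset Rademacher averages \cite{LRS} and a single draw from a Gibbs posterior \cite{Cat}. The main new arguments are the rounding procedure and the lower bounds of Section~\ref{sec:derand}.

A $\log k$ factor for finite sets of points appears in \cite{AKM}. Using perturbation sets to hide many bits in a class of small VC dimension goes back to the lower bound for proper learners in \cite{MHS}. Viewing each distribution as a point turns our loss into a robust regression loss, for which \cite{AH} gives bounds involving both the primal and the dual fat-shattering dimension. Randomization also matters in multi-distribution learning, where the maximum is taken outside the expectation over examples. There, \cite{ZZCDL} prove a lower bound for proper learners, and \cite{LMZ} show that derandomization is computationally hard.

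\section{Distributional Adversarial Loss}

\subsection{Problem Setup}

\paragraph{Loss Function.} A \emph{classifier} is a function $f:\X\to[-1,1]$. On input $z$ it predicts $+1$ with probability $(1+f(z))/2$, and $-1$ otherwise. It is \emph{deterministic} if it takes values in $\{\pm1\}$. Learners may always use randomness during training. Put $\err_f(z,y)=(1-yf(z))/2$. Given a distribution $\D$ on $\X\times\{\pm1\}$ and nonempty families $\U(x)$ of distributions on $\X$, define
\[
\DR_\D(f)=\E_{(x,y)\sim\D}\ \sup_{u\in\U(x)}\ \E_{z\sim u}\err_f(z,y),
\qquad L^*=\inf_{h\in\HH}\DR_\D(h).
\]
Here $\HH\subseteq\{\pm1\}^\X$ is nonempty with VC dimension at most $d$, where $d\ge1$. We assume $|\U(x)|\le k$ for all $x$, where $k=\infty$ means no restriction. For $n$ examples and confidence parameter $\delta\in(0,1)$, set
\[
d_k=d\log_2(2k),\qquad r_k=\frac{d_k+\log(1/\delta)}n,\qquad
\Phi_k(L)=\min\{L,\sqrt{Lr_k}\}+r_1,
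\]
with $\Phi_\infty(L)=L+r_1$. Note that $\Phi_1(L)\le\sqrt{Lr_1}+r_1\le2\Phi_1(L)$. The letters $C,c$ denote positive universal constants that may change between occurrences. As usual, we assume that the suprema and learning rules below are measurable.

\paragraph{Access to the Perturbations.} The learner receives $n$ i.i.d.\ examples from $\D$. Under \emph{exact access} it knows $\U$. Under \emph{sampled access}, as in \cite{ABBDJ}, it receives only $m$ independent draws from each $u\in\U(x)$ for each example, grouped by $u$. In this model we take the families to be countable.

To treat the two models together, call $\xi=(V,y)$ an \emph{augmented example} if $V$ is a nonempty family of distributions and $y$ is a label. For a distribution $P$ over augmented examples, let
\[
\ell(f,\xi)=\sup_{u\in V}\E_{z\sim u}\err_f(z,y),\qquad
L_P(f)=\E_{\xi\sim P}\ell(f,\xi),\qquad L_P^*=\inf_{h\in\HH}L_P(h).
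\]
Under exact access we take $V=\U(x)$, so that $L_P=\DR_\D$. Under sampled access, $V$ consists of the empirical distributions of the groups of draws, and we write $P_m$ for the law of $(V,y)$. The loss $\ell$ is convex in $f$. With $\sgn 0=1$, we also have
\begin{equation}\label{eq:sign}
\ell(\sgn f,\xi)\le2\ell(f,\xi),
\end{equation}
because $\err_f\ge1/2$ wherever $\sgn f$ errs.

\subsection{Learning Algorithm}

For a finite multiset $S$ of augmented examples, let $\opt(S)=\inf_{h\in\HH}\sum_{\xi\in S}\ell(h,\xi)$. Fix a map $S\mapsto h_S\in\HH$ such that $\sum_{\xi\in S}\ell(h_S,\xi)\le\opt(S)+1$. A \emph{random half} $T$ of $S$ keeps each element independently with probability $1/2$. The binomial bagging score of \cite{HS} is $F_S(z)=\E_T h_T(z)$. We stretch it slightly and clip the result to $[-1,1]$:
\[
f_S=\operatorname{clip}\big((1+\lambda_d(S))F_S\big),\qquad\text{where}\quad
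\lambda_\kappa(S)=\sqrt{\frac{\kappa}{\kappa+\opt(S)}}.
\]
Given $\xi_1,\dots,\xi_n$, let $S_t=\{\xi_1,\dots,\xi_t\}$ and $N=\lfloor n/4\rfloor$. The learner outputs
\[
\hat f=\frac1N\sum_{t=N+1}^{2N}f_{S_{t-1}}.
\]
The remaining examples are used only in Section~\ref{sec:derand}. For $n<4$ our upper bounds are trivial and any output will do.

\subsection{Realizable Distributionally Adversarial PAC Learning}

\begin{theorem}[Realizable case]\label{thm:real}
Suppose that $\DR_\D(h)=0$ for some $h\in\HH$, and let $n\ge C(d+\log(1/\delta))/\eps$. Under exact access, or under sampled access with any $m\ge1$, the deterministic classifier $\sgn\hat f$ satisfies $\DR_\D(\sgn\hat f)\le\eps$ with probability at least $1-\delta$.
\end{theorem}

One draw suffices because we never need to estimate the error on an individual distribution. On average, sampling can only increase the loss of a classifier. It is therefore enough to control the increase for the hypothesis we compete with.

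\begin{lemma}\label{lem:sample}
Every classifier $f$ satisfies $\DR_\D(f)\le L_{P_m}(f)$. If $h\in\HH$ and $\DR_\D(h)=0$, then $L_{P_m}(h)=0$. If $k<\infty$, then
\[
L^*_{P_m}\le L^*_m:=\Big(\sqrt{L^*}+\sqrt{(\log k)/m}\Big)^2.
\]
\end{lemma}

Theorem~\ref{thm:real} follows from this lemma and the zero-loss case of the analysis below.

\subsection{Agnostic Distributionally Adversarial PAC Learning}

\begin{theorem}[Agnostic case]\label{thm:agn}
Under exact access, for all $\U$ and $\D$, with probability at least $1-\delta$,
\[
\DR_\D(\hat f)\le L^*+C\big(\sqrt{L^*r_1}+r_1\big).
\]
Under sampled access with $k<\infty$, the same holds with $L_m^*$ in place of $L^*$. In particular, $n=O((d+\log(1/\delta))/\eps^2)$ and $m=O(\log(2k)/\eps^2)$ give excess loss at most $\eps$.
\end{theorem}

The proof compares the votes cast with and without a given example. Fix $S=\{\xi_1,\dots,\xi_t\}$ with $\xi_i=(V_i,y_i)$, and let $S_{-i}$ omit $\xi_i$. For uniform $\sigma\in\{\pm1\}^t$, write $h_\sigma=h_{\{\xi_i:\sigma_i=1\}}$ and define
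\[
a_i(z)=\Pr[h_\sigma(z)\ne y_i\mid\sigma_i=-1],\qquad
b_i(z)=\Pr[h_\sigma(z)\ne y_i\mid\sigma_i=1].
\]
Thus $a_i(z)=\err_{F_{S_{-i}}}(z,y_i)$. Let $\beta_i=\sup_{z\in\X}|a_i(z)-b_i(z)|$ and $A_i=\sup_{u\in V_i}\E_{z\sim u}a_i(z)^2$.

\begin{lemma}\label{lem:bag}
For every $S$,
\[
\text{\rm(i)}\ \sum_i\E[\ell(h_\sigma,\xi_i)\mid\sigma_i=1]\le\opt(S)+2,\quad
\text{\rm(ii)}\ \sum_i\beta_i^2\le Cd,\quad
\text{\rm(iii)}\ \sum_iA_i\le C(\opt(S)+d).
\]
\end{lemma}

Part (ii) is uniform over $\X$, so it controls all perturbation distributions at once. We turn it into a leave-one-out bound. A \emph{rule} assigns to each multiset $S$ a finitely supported distribution $Q_S$ over classifiers. Write $\ell(Q,\xi)=\E_{g\sim Q}\ell(g,\xi)$ and $L_P(Q)=\E_{g\sim Q}L_P(g)$; the adversary here moves after $g$ is drawn. Let $\loo(S)=\sum_i\ell(Q_{S_{-i}},\xi_i)$. For $1\le q\le\infty$, call a rule \emph{$q$-good} if for every $S$,
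\begin{equation}\label{eq:good}
\loo(S)\le\opt(S)+C_0\Big(\min\big\{\opt(S),\sqrt{d_q\opt(S)}\big\}+d\Big).
\end{equation}
Here $C_0$ is a sufficiently large universal constant, and the minimum is $\opt(S)$ when $q=\infty$.

\begin{lemma}\label{lem:loo}
The rule that puts all its mass on $f_S$ is $1$-good, whatever the sizes of the families $V_i$.
\end{lemma}

\begin{lemma}\label{lem:convert}
Suppose a rule is $q$-good on samples from $P$, and let $\bar Q=\frac1N\sum_{t=N+1}^{2N}Q_{S_{t-1}}$. With probability at least $1-\delta$, $L_P(\bar Q)\le L_P^*+C\Phi_q(L_P^*)$.
\end{lemma}

These two lemmas and convexity give Theorem~\ref{thm:agn}. Although $n$ no longer depends on $k$, the number of draws per distribution must.

\begin{theorem}[Number of perturbations]\label{thm:m}
Let $\eps\le1/10$ and $1\le m\le\frac1{100\eps^2}\log\frac k{100n}$, with $k<\infty$. There is a class of two hypotheses such that every learner with sampled access has excess loss greater than $\eps$ with probability at least $1/3$, for some $\D$ and some $\U$ with $|\U(x)|\le k$.
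\end{theorem}

Hence the value of $m$ in Theorem~\ref{thm:agn} is optimal once $k\ge(100n)^2$. It also follows that the agnostic theorem of \cite{ABBDJ} needs a $\log k$ term in $m$. That term arises from a union bound over $u\in\U(x)$, which the proof of their first lemma omits.

\subsection{Extension to Representative Distributions}

Ahmadi et al.\ consider two models in which training uses a finite family $\mathcal R(x)$ in place of $\U(x)$. In both, the number of clean examples can be made independent of $|\mathcal R(x)|$.

\begin{corollary}\label{cor}
Train on families $\mathcal R(x)$ of size at most $k<\infty$, and evaluate on arbitrary families $\U(x)$.
\begin{itemize}
\item \emph{Model I.} Suppose $\mathcal R(x)\subseteq\U(x)$ and each $u\in\U(x)$ is within total variation distance $\eps'$ of a member of $\mathcal R(x)$. Then Theorems~\ref{thm:real} and~\ref{thm:agn} hold with $\eps'$ added to the loss.
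\item \emph{Model II.} Suppose the density of each $u\in\U(x)$ is at most the pointwise maximum of the densities in $\mathcal R(x)$, and some $h\in\HH$ has zero loss for $\mathcal R$. With $m=1$ and $n$ as in Theorem~\ref{thm:real}, $\DR_\D(\sgn\hat f)\le2\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{corollary}

For Model II, the loss guaranteed in \cite{ABBDJ} is $k\eps$.

\paragraph{Connection to Randomized Smoothing.} Gaussian smoothing against attacks of radius $\gamma$ corresponds to $\U(x)=\{\mathcal N(x',s^2I):\|x'-x\|\le\gamma\}$. The bound of \cite{ABBDJ} includes the total variation distance between two Gaussians whose means are $\gamma$ apart, a term that does not decrease with $n$. Since this family is known to the learner, Theorem~\ref{thm:agn} applies to it directly. The excess loss is $O(\sqrt{L^*r_1}+r_1)$ for all $\gamma$ and $s$.

\section{Derandomization}\label{sec:derand}

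We now require a deterministic output. Under exact access, \eqref{eq:sign} and Theorem~\ref{thm:agn} give, for every $\U$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:two}
\DR_\D(\sgn\hat f)\le2L^*+C\big(\sqrt{L^*r_1}+r_1\big).
\end{equation}
For finite $k$, the factor $2$ can be removed.

\begin{theorem}[Deterministic classifiers]\label{thm:det}
For every $k\le\infty$ there is a learner that, under exact access, outputs a deterministic classifier $\hat g$ such that with probability at least $1-\delta$,
\[
\DR_\D(\hat g)\le L^*+C\Big(\min\big\{L^*,\sqrt{L^*r_k}\big\}+r_1\Big).
\]
Under sampled access with $k<\infty$, the same holds with $L^*_m$ in place of $L^*$.
\end{theorem}

The idea is to pick one voter from the bag and overrule it wherever very few voters agree with it. For finite $k$, let $\theta_j=4^{-j}/k$. Draw a random half $T$ of $S$ and, independently, an integer $J\ge1$ with
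\[
\Pr[J\ge j]=\big(1-\lambda_{d_k}(S)(2^{j-1}-1)\big)_+\qquad(j\ge1).
\]
Let $Q'_S$ be the law of the deterministic classifier
\[
g(z)=\begin{cases}-h_T(z)&\text{if }(1+h_T(z)F_S(z))/2\le\theta_J,\\ h_T(z)&\text{otherwise.}\end{cases}
\]
Overruling creates few new errors. It also discounts the errors that only a few voters make, and the discount grows geometrically as those errors become rarer. This pays for the complexity of $\HH$ at each scale and avoids a factor $\log(1/L^*)$.

Define $Q_S$ to be the point mass on $\sgn F_S$ if $\opt(S)\le d_k$, and $Q'_S$ otherwise.

\begin{lemma}\label{lem:overrule}
The rule $Q_S$ is $k$-good on samples whose families have size at most $k$.
\end{lemma}

Lemma~\ref{lem:convert} now yields a distribution over deterministic classifiers with small average loss. Fresh data lets us select one of them, at a cost independent of how many there are.

\begin{lemma}\label{lem:select}
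Let $Q$ be a finitely supported distribution over classifiers, and let $\rho=\log(4/\delta)/N$. Using $2N$ independent examples from $P$, one can select $g$ in the support of $Q$ so that, with probability at least $1-\delta$, $L_P(g)\le L_P(Q)+C(\sqrt{L_P(Q)\rho}+\rho)$.
\end{lemma}

The next theorem shows that the rates in Theorems~\ref{thm:real}, \ref{thm:agn} and~\ref{thm:det} are optimal.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $d\ge1$, $1\le k\le\infty$, $\tau\in[0,1]$, $\delta\le1/100$ and $n\ge d+\log(1/\delta)$. There are a class $\HH$ of VC dimension at most $d$ and families with $|\U(x)|\le k$ with the following property. For every learner with exact access and deterministic output $\hat g$, some $\D$ satisfies
\[
L^*\le\tau\qquad\text{and}\qquad\Pr\big[\DR_\D(\hat g)\ge L^*+c\,\Phi_k(\tau)\big]>\delta.
\]
For $k=1$ this also holds for learners that output randomized classifiers.
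\end{theorem}

The construction uses parity. If the ends of a path of even length have different colors, then every two-coloring has a monochromatic edge. We place perturbation distributions on the edges of a path of length about $k$. Any deterministic classifier must commit to a monochromatic edge, and the position of that edge encodes about $\log_2k$ bits that have to be learned. A randomized classifier avoids the commitment by tossing a fair coin at the interior vertices. Each perturbation distribution is supported on at most three points.

Finally, the constant $2$ in \eqref{eq:two} cannot be improved.

\begin{theorem}[The factor two]\label{thm:two}
For every $\alpha\in(0,1/4]$ there are a class $\HH$ of VC dimension at most $2$ on a countable domain, and finite families $\U(x)$, with the following property. For every $n$, every $\eps\in(0,1)$ and every learner with exact access and deterministic output $\hat g$, some $\D$ satisfies
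\[
L^*\le\alpha\qquad\text{and}\qquad\Pr\big[\DR_\D(\hat g)\ge(2-\eps)\alpha\big]\ge1-\eps.
\]
\end{theorem}

For $\alpha=1/4$, the class contains a hypothesis of loss at most $1/4$. Yet no sample size lets a learner with deterministic output guarantee a loss bounded below $1/2$, which a constant classifier attains.

\paragraph{Conclusion.} We have determined the minimax rates for distributional adversarial loss, for both randomized and deterministic classifiers. With randomness at prediction time, the problem needs no more clean examples than ordinary classification, up to constants. Without it, the agnostic sample complexity has $d\log(2k)$ in place of $d$. We leave open how many calls to an empirical loss minimizer are needed to attain these rates.

\appendix
\section{Missing Proofs}\label{app}

We write $\Delta_z$ for the point mass at $z$ and $\|\cdot\|$ for the Euclidean norm. When $S$ is fixed, $\opt$ means $\opt(S)$.

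\subsection{Standard Tools}

Let $W_1,W_2,\dots$ be a finite adapted sequence in $[0,1]$, and let $\mu_t$ be the conditional mean of $W_t$ given the past. For $\eta\in(0,1]$ and $\Lambda>0$, each of the inequalities
\begin{equation}\label{eq:mart}
\sum_t W_t\le(1+\eta)\sum_t\mu_t+\frac{2\Lambda}\eta,\qquad
\sum_t\mu_t\le(1+\eta)\sum_tW_t+\frac{2\Lambda}\eta
\end{equation}
holds with probability at least $1-e^{-\Lambda}$. Indeed, $e^{sw}\le1+(e^s-1)w$ on $[0,1]$, so $\exp(s\sum W_t-(e^s-1)\sum\mu_t)$ has mean at most $1$. Apply Markov's inequality with $s=\pm\eta$, using $e^\eta-1\le\eta+\eta^2$ and $1-e^{-\eta}\ge\eta/(1+\eta)$.

The next lemma combines two published results.
\begin{itemize}
\item Haussler's bound \cite{Hau}: for a probability measure $\mu$ and $s\in(0,1]$, the class $\HH$ has an $s$-net of size at most $e(d+1)(2e/s)^d\le(30/s)^d$ in the pseudometric $\mu(h\ne h')$.
\item Dudley's inequality \cite[Corollary 2.2.8]{VW}: if $G\subseteq\mathbb R^t$ has Euclidean covering numbers $\mathsf N(s)$ and $\sigma$ is uniform on $\{\pm1\}^t$, then
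\[
\E\sup_{v,v'\in G,\ \|v-v'\|\le\rho}\langle\sigma,v-v'\rangle\le C\int_0^\rho\sqrt{\log\mathsf N(s)}\,ds.
\]
\end{itemize}

\begin{lemma}\label{lem:chain}
Let $v:\HH\to\mathbb R^t$ satisfy $\|v(h)-v(h')\|^2\le\mu(h\ne h')$ for a measure $\mu$ on $\X$ of total mass at most $M$. Then $\E\sup_h\langle\sigma,v(h)\rangle\le C\sqrt{dM}$, and for every $p>0$,
\[
\E\sup_h\big[\langle\sigma,v(h)\rangle-p\|v(h)\|^2\big]\le\frac{Cd}p\log\Big(2+\frac{p^2M}d\Big).
\]
\end{lemma}

\begin{proof}
By Haussler's bound, $G=v(\HH)$ satisfies $\log\mathsf N(s)\le6d\log(2+M/s^2)$. For $s\le\rho$ we have $\log(2+M/s^2)\le\log(2+M/\rho^2)+2\log(\rho/s)$. So Dudley's integral is at most $C\rho\sqrt{d\log(2+M/\rho^2)}$. Taking $\rho=\sqrt M$, which bounds the diameter of $G$, gives the first claim.

For the second, take $\rho=\sqrt d/p$ and let $\pi(h)$ be a nearest point to $v(h)$ in a smallest $\rho$-net of $G$. Since $\|v(h)\|^2\ge\frac12\|\pi(h)\|^2-\rho^2$, the supremum is at most
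\[
\max_\pi\Big[\langle\sigma,\pi\rangle-\frac p2\|\pi\|^2\Big]+p\rho^2+\sup_h\langle\sigma,v(h)-\pi(h)\rangle.
\]
Each net point satisfies $\E\exp(p\langle\sigma,\pi\rangle-p^2\|\pi\|^2/2)\le1$, so the first term has mean at most $(\log\mathsf N(\rho))/p$. The second term is $d/p$, and Dudley's inequality bounds the mean of the third.
\end{proof}

Finally, $\opt(S)-1\le\opt(S_{-i})\le\opt(S)$. Hence, for $\kappa\ge1$,
\begin{equation}\label{eq:lambda}
\lambda_\kappa(S)\le\lambda_\kappa(S_{-i})\le\min\{1,2\lambda_\kappa(S)\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sample}}

Fix $(x,y)$ and a classifier. Let $p_u$ be its error under $u$, and $\hat p_u$ its error on the $m$ draws from $u$. Then $\sup_up_u=\sup_u\E\hat p_u\le\E\sup_u\hat p_u$, which gives the first claim. If every $p_u$ is zero, then almost surely all of the countably many $\hat p_u$ are zero. This gives the second claim.

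For the third, let $s=(\log k)/m$ and $\eta\in(0,1]$. Jensen's inequality gives
\[
\E\max_u\hat p_u\le\frac1{\eta m}\log\sum_u\E e^{\eta m\hat p_u}\le(1+\eta)\max_up_u+\frac s\eta.
\]
Thus $L^*_{P_m}\le(1+\eta)L^*+s/\eta$. If $s\ge L^*$, take $\eta=1$. Otherwise let $\eta$ tend to $\sqrt{s/L^*}$. In both cases the bound is at most $L^*+2\sqrt{L^*s}+s$. \qed

\subsection{Proof of Lemma~\ref{lem:bag}}

(i) The sum equals $2\E\sum_{i:\sigma_i=1}\ell(h_\sigma,\xi_i)$. For each $h\in\HH$, this is at most
\[
2\E\Big[\sum_{i:\sigma_i=1}\ell(h,\xi_i)+1\Big]=\sum_i\ell(h,\xi_i)+2.
\]
Take the infimum over $h$.

(ii) Fix any $z_1,\dots,z_t\in\X$ and put $w_i=\E[\sigma_ih_\sigma(z_i)]$, so that $|w_i|=|a_i(z_i)-b_i(z_i)|$. Apply Lemma~\ref{lem:chain} to $v(h)=(w_ih(z_i))_i$ and $\mu=4\sum_iw_i^2\Delta_{z_i}$:
\[
\|w\|^2=\E\sum_i\sigma_iw_ih_\sigma(z_i)\le\E\sup_{h\in\HH}\sum_i\sigma_iw_ih(z_i)\le C\sqrt d\,\|w\|.
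\]
So $\|w\|^2\le C^2d$. Now take the supremum over each $z_i$ separately.

(iii) Moving a supremum inside an expectation gives
\begin{equation}\label{eq:b}
\sup_{u\in V_i}\E_{z\sim u}b_i(z)\le\E[\ell(h_\sigma,\xi_i)\mid\sigma_i=1].
\end{equation}
Since $a_i^2\le2b_i+2\beta_i^2$ pointwise, the claim follows from (i) and (ii). \qed

\subsection{Proof of Lemma~\ref{lem:loo}}

Put $\lambda=\lambda_d(S)$ and $\lambda_i=\lambda_d(S_{-i})$. We have $y_iF_{S_{-i}}=1-2a_i$. Using \eqref{eq:lambda} and the inequality $(s-w)_+\le s^2/(4w)$ for $w>0$, we get for every $z$
\begin{align*}
\err_{f_{S_{-i}}}(z,y_i)&\le\big((1+\lambda_i)a_i(z)-\lambda_i/2\big)_+\\
&\le(1+\lambda_i)b_i(z)+(2\beta_i-\lambda_i/2)_+
\le(1+2\lambda)b_i(z)+2\beta_i^2/\lambda.
\end{align*}
Integrate against $u\in V_i$, take the supremum, and sum over $i$. By \eqref{eq:b} and Lemma~\ref{lem:bag},
\[
\loo(S)\le(1+2\lambda)(\opt+2)+Cd/\lambda\le\opt+C\sqrt{d(d+\opt)}.
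\]
Finally, $\sqrt{d(d+\opt)}\le\min\{\opt,\sqrt{d\,\opt}\}+2d$. \qed

\subsection{Proof of Lemma~\ref{lem:convert}}

If $L_P^*\le r_q$, set $(\eta,K)=(1,d)$. Otherwise set $(\eta,K)=(\sqrt{r_q/L_P^*},d_q)$. In either case, \eqref{eq:good} implies
\[
\loo(S)\le(1+C_0\eta)\opt(S)+2C_0K/\eta.
\]
Fix $h\in\HH$ with $L_P(h)\le L_P^*+1/N$. Put $\Lambda=\log(3/\delta)$ and $W_t=\ell(Q_{S_{t-1}},\xi_t)$. Sums over $t$ run from $N+1$ to $2N$. We apply \eqref{eq:mart} three times.

First, $\E[W_t\mid\xi_1,\dots,\xi_{t-1}]=L_P(Q_{S_{t-1}})$. So with probability at least $1-\delta/3$,
\[
NL_P(\bar Q)\le(1+\eta)\sum_tW_t+2\Lambda/\eta.
\]

Second, let $\mathcal G_t$ be generated by the multiset $S_t$ and by $\xi_{t+1},\dots,\xi_{2N}$. These $\sigma$-fields increase as $t$ decreases, and $W_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $\E[W_t\mid\mathcal G_t]=\loo(S_t)/t$. So with probability at least $1-\delta/3$,
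\[
\sum_tW_t\le(1+\eta)\sum_t\frac{\loo(S_t)}t+2\Lambda/\eta.
\]

Third, $\opt(S_t)\le\sum_{i\le t}\ell(h,\xi_i)$ and $\sum_t1/t\le1$. Therefore
\[
\sum_t\frac{\loo(S_t)}t\le(1+C_0\eta)\sum_{i=1}^{2N}w_i\ell(h,\xi_i)+\frac{2C_0K}\eta,
\qquad w_i=\sum_{t=\max\{i,N+1\}}^{2N}\frac1t.
\]
Here $w_i\in[0,1]$ and $\sum_iw_i=N$. So with probability at least $1-\delta/3$, the weighted sum is at most $(1+\eta)NL_P(h)+2\Lambda/\eta$.

On the intersection of the three events,
\[
L_P(\bar Q)\le L_P^*+C\eta L_P^*+\frac{C(K+\Lambda)}{\eta N}.
\]
Since $N\ge n/8$, our choice of $(\eta,K)$ makes the right side at most $L_P^*+C\Phi_q(L_P^*)$. \qed

\subsection{Proofs of Theorems~\ref{thm:real} and~\ref{thm:agn} and Corollary~\ref{cor}}

By Lemmas~\ref{lem:loo} and~\ref{lem:convert} and the convexity of $\ell$, for every $P$ we have
\[
L_P(\hat f)\le L_P^*+C\Phi_1(L_P^*)
\]
with probability at least $1-\delta$. Under exact access this is Theorem~\ref{thm:agn}. Under sampled access, take $P=P_m$ and use Lemma~\ref{lem:sample}; the right side is increasing in $L_P^*$.

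In the realizable case, $L_P^*=0$ in both models. Then \eqref{eq:sign} gives
\begin{equation}\label{eq:real}
\DR_\D(\sgn\hat f)\le L_P(\sgn\hat f)\le Cr_1\le\eps,
\end{equation}
which proves Theorem~\ref{thm:real}.

In Model I, the loss of any classifier for $\U$ lies between its loss for $\mathcal R$ and that loss plus $\eps'$. This gives the first part of the corollary. In Model II, fix $(x,y)$, and put $g=\sgn\hat f$ and $p_w=w(g\ne y)$ for $w\in\mathcal R(x)$. Then
\[
\sup_{u\in\U(x)}u(g\ne y)\le\min\Big\{1,\sum_wp_w\Big\}\le2\big(1-e^{-\sum_wp_w}\big)\le2\Big(1-\prod_w(1-p_w)\Big).
\]
The mean of the right side over $(x,y)$ is $2L_{P_1}(g)$, where $P_1$ is formed from $\mathcal R$. By \eqref{eq:real}, applied to $\mathcal R$, this is at most $2\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:m}}

Let $\gamma=5\eps$ and $B=100n^2$. The domain consists of a point $z_0$ and points $o_{y,j}$ and $x_{y,l}$, for $y\in\{\pm1\}$, $j\in[k]$ and $l\in[B]$. For $v\in\{\pm1\}$, the hypothesis $h_v$ labels $z_0$ by $v$, and labels $o_{y,j}$ and $x_{y,l}$ by $y$. Let $\D$ be uniform on the pairs $(x_{y,l},y)$.

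Draw $v\in\{\pm1\}$ and indices $j(1),\dots,j(B)\in[k]$ uniformly and independently. Set
\[
\U(x_{y,l})=\{p_j\Delta_{z_0}+(1-p_j)\Delta_{o_{y,j}}:j\in[k]\},\qquad
p_j=\tfrac12+\gamma\ind[y=v,\ j=j(l)].
\]
Then $\DR_\D(h_v)=1/4$. A classifier $f$ with $\err_f(z_0,v)=w$ has loss at least
\[
\tfrac12\big[(\tfrac12+\gamma)w+\tfrac12(1-w)\big]=\tfrac14+\gamma w/2.
\]
Hence its excess loss is at least $\gamma/4>\eps$ whenever $\sgn f(z_0)\ne v$.

The clean examples are independent of $v$ and the indices, and they are distinct with probability at least $0.99$. Condition on such a clean sample. Compare the law of the draws given $v$ with the reference law in which every $p_j$ is $1/2$. An example of label $-v$ has likelihood ratio $1$. An example of label $v$ has likelihood ratio $\frac1k\sum_jZ_j$, where under the reference law the $Z_j$ are independent with mean $1$ and
\[
\E Z_j^2=(1+4\gamma^2)^m\le k/(100n).
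\]
These ratios are independent across examples, so the $\chi^2$ divergence is at most $(1+\frac1{100n})^n-1\le e^{0.01}-1$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the laws for $v=1$ and $v=-1$ are within total variation distance $0.11$. Any guess of $v$ is therefore wrong with probability at least $0.99\cdot0.89/2>1/3$. Some fixed choice of $v$ and the indices attains this probability. \qed

\subsection{Proof of Lemma~\ref{lem:overrule}}

\paragraph{The majority vote.} If $\sgn F_{S_{-i}}(z)\ne y_i$, then $a_i(z)\ge1/2$. By Lemma~\ref{lem:bag}(iii),
\begin{equation}\label{eq:maj}
\sum_i\ell(\sgn F_{S_{-i}},\xi_i)\le4\sum_iA_i\le C(\opt+d).
\end{equation}
This proves the lemma for $k=\infty$. From now on let $k<\infty$, $\kappa=d_k$ and $\lambda=\lambda_\kappa(S)$. We will show
\begin{equation}\label{eq:over}
\sum_i\ell(Q'_{S_{-i}},\xi_i)\le\opt+C\sqrt{\kappa(\kappa+\opt)}.
\end{equation}

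\paragraph{Two kinds of error.} The voter $h$ drawn by $Q'_{S_{-i}}$ has the law of $h_\sigma$ given $\sigma_i=-1$. Let $J_i$ be the independent level drawn with it. The fraction of voters that agree with $h$ at $z$ is $a_i(z)$ if $h(z)\ne y_i$, and $1-a_i(z)$ otherwise. So at level $j$, the resulting classifier has loss at most $\psi_i^j(h)+\chi_i^j(h)$ on $\xi_i$, where
\[
\psi_i^j(h)=\max_{u\in V_i}u(h\ne y_i,\ a_i>\theta_j),\qquad
\chi_i^j(h)=\sum_{u\in V_i}u(h=y_i,\ a_i\ge1-\theta_j).
\]
The first term counts the errors that survive, and the second counts those created by overruling. The functions $a_i$ depend only on $S$, so $\psi_i^j$ and $\chi_i^j$ are fixed functions on $\HH$. Put $p_j=\lambda2^{j-2}$. By \eqref{eq:lambda},
\begin{equation}\label{eq:J}
\Pr[J_i=j]\le\lambda2^j,\qquad
\Pr[J_i\ge j]\le(1+\lambda-\lambda2^{j-1})_+\le(1+\lambda)(1-p_j)_+.
\end{equation}

\paragraph{Errors created by overruling.} Since $\theta_j\le1/4$, the condition $a_i\ge1-\theta_j$ implies $2a_i^2\ge1$. Hence
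\[
\E[\chi_i^j(h_\sigma)\mid\sigma_i=-1]
=\sum_{u\in V_i}\E_{z\sim u}\big[(1-a_i(z))\ind[a_i(z)\ge1-\theta_j]\big]
\le2k\theta_jA_i=2\cdot4^{-j}A_i.
\]
By \eqref{eq:J}, these errors contribute at most $2\lambda\sum_iA_i\le C\lambda(\opt+d)$ to the left side of \eqref{eq:over}.

\paragraph{Surviving errors.} Put $\psi_i^0=0$ and $v_i^j=\psi_i^j-\psi_i^{j-1}$. Since $\theta_j$ decreases, $v_i^j(h)\in[0,1]$ and $\sum_jv_i^j(h)\le\ell(h,\xi_i)$. Define
\[
E_j^\pm=\sum_i\E[v_i^j(h_\sigma)\mid\sigma_i=\pm1]=\E\sum_i(1\pm\sigma_i)v_i^j(h_\sigma).
\]
Lemma~\ref{lem:bag}(i) gives $\sum_jE_j^+\le\opt+2$. We have $\psi_i^{J_i}=\sum_j\ind[J_i\ge j]v_i^j$, so by \eqref{eq:J} the surviving errors contribute at most
\begin{equation}\label{eq:survive}
(1+\lambda)\sum_{j:\,p_j<1}(1-p_j)E_j^-.
\end{equation}

Fix $j$ with $p_j<1$, and write $v^j=(v_i^j)_i$. Since $\sum_iv_i^j\ge\|v^j\|^2$,
\begin{align*}
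(1-p_j)E_j^--E_j^+&=\E\sum_i\big(-(2-p_j)\sigma_i-p_j\big)v_i^j(h_\sigma)\\
&\le(2-p_j)\,\E\sup_{h\in\HH}\Big[\langle-\sigma,v^j(h)\rangle-\frac{p_j}2\|v^j(h)\|^2\Big].
\end{align*}
Both $\psi_i^j(h)$ and $\psi_i^{j-1}(h)$ involve only points where $a_i>\theta_j$. Therefore
\[
|v_i^j(h)-v_i^j(h')|^2\le|v_i^j(h)-v_i^j(h')|\le2\sum_{u\in V_i}u(h\ne h',\ a_i>\theta_j).
\]
So Lemma~\ref{lem:chain} applies with $\mu(\cdot)=2\sum_i\sum_{u\in V_i}u(\,\cdot\cap\{a_i>\theta_j\})$. By Markov's inequality and Lemma~\ref{lem:bag}(iii), the mass $M_j$ of this measure satisfies
\[
M_j\le2k\theta_j^{-2}\sum_iA_i\le Ck^316^j(\opt+d).
\]
As $\lambda^2(\opt+d)\le\kappa$, we get $p_j^2M_j/d\le Ck^364^j\log_2(2k)$. Thus $d\log(2+p_j^2M_j/d)\le Cj\kappa$, and
\[
(1-p_j)E_j^-\le E_j^++Cj\kappa/p_j.
\]
Since $\sum_jj/p_j=8/\lambda$, the quantity \eqref{eq:survive} is at most $(1+\lambda)(\opt+2+C\kappa/\lambda)$. Add the two kinds of error and use $\lambda(\opt+d)\le\kappa/\lambda=\sqrt{\kappa(\kappa+\opt)}$. This proves \eqref{eq:over}.

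\paragraph{Combining the two rules.} If $\opt\le\kappa$, every $S_{-i}$ uses the majority vote, and \eqref{eq:maj} gives \eqref{eq:good}. If $\opt>\kappa+1$, every $S_{-i}$ uses $Q'$, and \eqref{eq:over} gives \eqref{eq:good}. Otherwise $\kappa<\opt\le2\kappa$. Then $\loo(S)$ is at most the sum of the bounds \eqref{eq:maj} and \eqref{eq:over}, which is at most $C\kappa\le C\min\{\opt,\sqrt{\kappa\,\opt}\}$. \qed

\subsection{Proofs of Lemma~\ref{lem:select} and Theorem~\ref{thm:det}}

Write $L=L_P(Q)$, and let $\tilde L$ be the average of $\ell(Q,\xi)$ over the first $N$ examples. By \eqref{eq:mart} with parameter $1$, with probability at least $1-\delta/2$ the numbers $L+\rho$ and $\tilde L+\rho$ are within a factor $3$ of each other. Condition on such a first half, and set $\eta=\sqrt{\rho/(\rho+\tilde L)}$.

Let $\hat L$ denote the average loss on the second half. Select $g$ with probability $Q(g)e^{-\eta N\hat L(g)}/Z$, where $Z$ is the normalizing constant. With $s=\eta/(1+\eta)\le1-e^{-\eta}$, the expectation over the sample and the selection satisfies
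\[
\E\big[Ze^{sNL_P(g)}\big]=\sum_{g'}Q(g')\,e^{sNL_P(g')}\,\E e^{-\eta N\hat L(g')}\le1.
\]
By the inequalities of Markov and Jensen, with probability at least $1-\delta/4$,
\[
sL_P(g)\le-\frac{\log Z}N+\rho\le\eta\hat L(Q)+\rho.
\]
By \eqref{eq:mart}, $\hat L(Q)\le(1+\eta)L+2\rho/\eta$ with probability at least $1-\delta/4$. Together these give
\[
L_P(g)\le L+3\eta L+6\rho/\eta\le L+C(\sqrt{L\rho}+\rho),
\]
which proves the lemma.

For the theorem, apply Lemmas~\ref{lem:overrule} and~\ref{lem:convert} to the first $2N$ examples, with failure probability $\delta/2$. The resulting $\bar Q$ is supported on deterministic classifiers and satisfies
\[
L_P(\bar Q)\le L_P^*+C\Phi_k(L_P^*).
\]
In particular, $L_P(\bar Q)\le C(L_P^*+r_1)$. Apply Lemma~\ref{lem:select} to $\bar Q$ and the next $2N$ examples, again with failure probability $\delta/2$. Since $\rho\le Cr_1$, selection adds at most $C(\sqrt{L_P^*r_1}+r_1)\le2C\Phi_k(L_P^*)$. This proves the theorem under exact access, and Lemma~\ref{lem:sample} gives the sampled version. \qed

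\subsection{Proof of Theorem~\ref{thm:lower}}

We first record a standard testing bound. For $v\in\{\pm1\}^R$, let $\pi_v$ output a symbol $\bot$ with probability $1-\tau$, and output $(i,s)\in[R]\times\{\pm1\}$ with probability $\tau(1+\gamma sv_i)/(2R)$. Write $\ham$ for Hamming distance.

\begin{lemma}\label{lem:coins}
Let $\tau\in(0,1]$, $\delta\le1/100$ and $\gamma=\min\big\{\frac12,\sqrt{(R+\log(1/\delta))/(12n\tau)}\big\}$. For every estimator $\hat v$ based on $n$ draws from $\pi_v$, some $v$ satisfies $\Pr[\ham(\hat v,v)\ge R/8]>\delta$.
\end{lemma}

\begin{proof}
We use the inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ \cite[Chapter 2]{Tsy}. Since $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$,
\[
\mathrm{KL}(\pi_v^n\,\|\,\pi_{v'}^n)\le3n\tau\gamma^2\,\ham(v,v')/R.
\]
If $R\ge\log(1/\delta)$, neighboring vectors have $\mathrm{KL}\le1/2$ and hence $\mathrm{TV}\le1/2$. For uniform $v$, each coordinate of $\hat v$ is then wrong with probability at least $1/4$. It follows that $\Pr[\ham(\hat v,v)\ge R/8]\ge1/8$.

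Otherwise, $v$ and $-v$ have $\mathrm{KL}\le\frac12\log(1/\delta)$. No estimate is within distance $R/8$ of both. So for one of them the failure probability is at least $\sqrt\delta/4>\delta$.
\end{proof}

It suffices to prove a lower bound for each of the two terms of $\Phi_k(\tau)$, and then use the construction for the larger term. Wherever $\U(x)$ is not specified below, it is $\{\Delta_x\}$.

\paragraph{The term $r_1$.} For a class of VC dimension $d$ with at least three members, ordinary realizable learning requires $c(d+\log(1/\delta))/\eps$ examples when $\eps\le1/8$ and $\delta\le1/100$ \cite{BEHW,EHKV}. Since $r_1\le1$, we may take $\eps$ to be a small multiple of $r_1$. By \eqref{eq:sign}, the bound extends to randomized classifiers.

For the other term we may assume $\tau>0$. We may also assume $k<\infty$, since for $k=\infty$ we can use a finite $k$ with $r_k\ge1$.

\paragraph{The case $k=1$.} Let $R=d$, and let $\HH$ consist of all labelings of $[R]\cup\{\bot\}$ that label $\bot$ by $+1$. Read $(i,s)$ as a labeled example, and give $\bot$ the label $+1$. Then $L^*\le\tau$. A classifier $f$ has excess loss at least
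\[
\frac{\tau\gamma}R\sum_i\err_f(i,v_i)\ge\frac{\tau\gamma}{2R}\ham(\hat v,v),\qquad\hat v_i=\sgn f(i).
\]
By Lemma~\ref{lem:coins}, for some $v$ this is at least $\tau\gamma/16\ge c\min\{\tau,\sqrt{\tau r_1}\}$ with probability greater than $\delta$.

\paragraph{The class for $k\ge2$.} Let $b=\lceil\log_2k\rceil$, $M=2^b$ and $R=db$. Then $M$ is even, $M/2+1\le k$, and $R\ge d_k/2$. Join two vertices $o_+$ and $o_-$ by $d$ internally disjoint paths with $M$ edges each. On each path, name the edges bijectively by the strings in $\{\pm1\}^b$.

For $v=(v^1,\dots,v^d)\in(\{\pm1\}^b)^d$, let $h_v$ be the coloring with $h_v(o_y)=y$ whose only monochromatic edge on path $l$ is the one named $v^l$. It exists because the other $M-1$ edges give an odd number of sign changes. Let $\HH$ consist of these colorings. Along a path $z_0=o_+,z_1,\dots,z_M=o_-$, the sequence $(-1)^jh_v(z_j)$ is nonincreasing. So no two vertices of one path are shattered, and the VC dimension is at most $d$.

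\paragraph{The perturbations.} Identify $[R]$ with $[d]\times[b]$. Add a point $\bot$, which all hypotheses label $+1$. For $i\in[R]$ and $s,y\in\{\pm1\}$, add a point $x_{i,s,y}$, which all hypotheses label $y$. These points do not change the VC dimension. For $i=(l,j)$, the family $\U(x_{i,s,y})$ consists of
\begin{itemize}
\item the distribution $\frac34\Delta_{o_y}+\frac14\Delta_{o_{-y}}$;
\item the distribution $\frac12\Delta_{o_y}+\frac14\Delta_z+\frac14\Delta_{z'}$, for each edge $\{z,z'\}$ of path $l$ whose name has $j$th bit $-s$.
\end{itemize}
Its size is at most $M/2+1\le k$. To sample from $\D_v$, draw from $\pi_v$. Turn $\bot$ into $(\bot,+1)$, and turn $(i,s)$ into $(x_{i,s,y},y)$ with an independent uniform $y$.

\paragraph{Decoding a classifier.} For deterministic $g$, let $G_{i,s}(g)$ be its loss on $(x_{i,s,y},y)$, averaged over $y$. Suppose first that $g(o_y)=y$ for both $y$. The first distribution then has error $1/4$, as does the distribution of each bichromatic edge. The distribution of a monochromatic edge has error $1/2$ for one value of $y$ and error $0$ for the other. In particular,
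\[
G_{i,s}(h_v)=\tfrac14+\tfrac18\ind[v_i\ne s].
\]
Since $M$ is even, $g$ has a monochromatic edge on every path. Let $\hat v$ list the name of the first such edge on each path. Then
\[
G_{i,s}(g)\ge\tfrac14+\tfrac18\ind[\hat v_i\ne s].
\]
If instead $g$ mislabels some $o_y$, the first distribution gives $G_{i,s}(g)\ge3/8$. The same inequality then holds with any fixed $\hat v$.

In all cases $\hat v$ is a function of $g$, and
\[
\DR_{\D_v}(g)-\DR_{\D_v}(h_v)\ge\frac{\tau\gamma}{8R}\ham(\hat v,v),\qquad L^*\le\DR_{\D_v}(h_v)\le\tau.
\]
Neither $\HH$ nor $\U$ depends on $v$, so a learner yields an estimator in the sense of Lemma~\ref{lem:coins}. For some $v$, its excess loss is at least $\tau\gamma/64\ge c\min\{\tau,\sqrt{\tau r_k}\}$ with probability greater than $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Construction for a fixed sample size.} Fix $n\ge1$ and $q\ge2$, and put $R=2nq^2$ and $B=2q^3$. Arrange the elements of $\Gamma=[B]^R$ on a cycle in any order. An \emph{arc} is a set of consecutive elements; $\emptyset$ and $\Gamma$ count as arcs. The domain consists of all arcs, together with points $x_{i,s,y}$ for $i\in[R]$, $s\in[B]$ and $y\in\{\pm1\}$.

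For $v\in\Gamma$, let $h_v(x_{i,s,y})=y$, and let $h_v$ label an arc $z$ by $+1$ exactly when $v\in z$. Three arcs cut the cycle into at most six pieces, so they are not shattered. Hence the class has VC dimension at most $2$.

Let $K_{i,s,y}$ be the polytope of distributions $u$ on arcs such that
\[
u(h_v\ne y)\le\alpha\quad\text{for all $v\in\Gamma$ with $v_i=s$}.
\]
With $o_-=\emptyset$ and $o_+=\Gamma$, every hypothesis labels $o_y$ by $y$, so $\Delta_{o_y}\in K_{i,s,y}$. Let $\U(x_{i,s,y})$ be the set of vertices of $K_{i,s,y}$. By linearity, the maximum error over these vertices equals the maximum over the polytope. Let $\D_v$ be the law of $(x_{i,v_i,y},y)$ for uniform $i$ and $y$. Then $\DR_{\D_v}(h_v)\le\alpha$. As before, $G_{i,s}(g)$ denotes the loss of $g$ on $(x_{i,s,y},y)$, averaged over $y$.

\paragraph{Claim.} For every deterministic $g$ there are $w^1,\dots,w^q\in\Gamma$ such that
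\[
G_{i,s}(g)\ge\frac{2\alpha q}{q+1}\qquad\text{whenever }s\notin\{w^1_i,\dots,w^q_i\}.
\]

If $g(o_y)\ne y$ for some $y$, then $G_{i,s}(g)\ge1/2\ge2\alpha$ for all $i,s$. So assume $g(\emptyset)=-1$ and $g(\Gamma)=+1$. Fix $w^0\in\Gamma$. For $j=1,\dots,q$, let $z_j$ be the shortest arc that starts just after $w^{j-1}$ and has $g(z_j)=+1$. This arc exists and is nonempty. Let $w^j$ be its last element, and put $z_j'=z_j\setminus\{w^j\}$. By minimality, $g(z'_j)=-1$.

The arcs $z_1,\dots,z_q$ lie end to end around the cycle. So there is an integer $0\le a\le q$ such that every element of $\Gamma$ belongs to $a$ or $a+1$ of them, counted with multiplicity. Every element outside $\{w^1,\dots,w^q\}$ therefore belongs to at least $a$ of the arcs $z'_j$. Set
\[
u_-=\frac1q\sum_j\Delta_{z_j},\qquad u_+=\frac1q\sum_j\Delta_{z'_j},\qquad
\rho_-=\frac{a+1}q,\qquad\rho_+=\frac{q-a}q.
\]
For both labels $y$ we have $u_y(g\ne y)=1$, while $u_y(h_v\ne y)\le\rho_y$ for every $v\notin\{w^1,\dots,w^q\}$. By the assumption on $s$, this includes every $v$ with $v_i=s$.

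If $\rho_y\le\alpha$ for some $y$, then $u_y\in K_{i,s,y}$, and again $G_{i,s}(g)\ge1/2\ge2\alpha$. Otherwise, for both $y$, the distribution
\[
(\alpha/\rho_y)\,u_y+(1-\alpha/\rho_y)\,\Delta_{o_y}
\]
belongs to $K_{i,s,y}$, and $g$ has error $\alpha/\rho_y$ under it. Thus
\[
G_{i,s}(g)\ge\frac\alpha2\Big(\frac1{\rho_-}+\frac1{\rho_+}\Big)\ge\frac{2\alpha}{\rho_-+\rho_+}=\frac{2\alpha q}{q+1},
\]
which proves the claim.

\paragraph{A random target.} Draw $v$ uniformly from $\Gamma$, run the learner on $n$ examples from $\D_v$, and apply the claim to its output $\hat g$. Call $i$ \emph{guessed} if $v_i\in\{w_i^1,\dots,w_i^q\}$. If $i$ does not occur in the sample, then $v_i$ is uniform given the sample and the learner's coins. So each $i$ is guessed with probability at most $n/R+q/B=1/q^2$. By Markov's inequality, with probability at least $1-1/q$, at most a $1/q$ fraction of the coordinates are guessed. In that event,
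\[
\DR_{\D_v}(\hat g)\ge\Big(1-\frac1q\Big)\frac{2\alpha q}{q+1}=\Big(2-\frac4{q+1}\Big)\alpha.
\]
Some fixed $v$ attains this probability. Any $q\ge4/\eps$ gives the required bounds.

\paragraph{One class for all $n$ and $\eps$.} Take the disjoint union of these finite domains over all pairs $(n,q)$, and fix a reference hypothesis on each component. Extend every hypothesis to the other components by their reference hypotheses. No extended hypothesis differs from the references in two components. So a shattered set lies within one component, and the VC dimension is still at most $2$. The argument above applies to the restriction of $\hat g$ to the component $(n,q)$. \qed

\end{document}
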